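# The Price of Removing Bias in Composition Optimization: Tight Query Bounds for Unbiased Gradients and Nested Averages

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampled gradients of a composition are biased. Multilevel Monte Carlo removes this bias at a logarithmic overhead, and we prove that the overhead is necessary. Consider a finite-sum composition with $n_2$ inner functions, bounded and Lipschitz gradients, and bounded inner variance. The least worst-case variance of an unbiased gradient estimator with $\Theta(B)$ expected queries is $\Theta(B^{-1}\log^2(n_2/B))$, once $n_2/B$ exceeds an absolute constant.

When each inner average depends on the outer sample, the overhead applies to all algorithms and compounds with depth. We study bounded scalar averages nested through $K$ nonlinear links, with no limit on the number of terms. For fixed $K$, root-mean-square error $\epsilon$ requires $\Theta(\epsilon^{-2}\log^{2K}(1/\epsilon))$ queries for Lipschitz links. It requires $\Theta(\epsilon^{-2}\log^{K}(1/\epsilon))$ queries for the maxima of optimal stopping, a rate attained by a new estimator. With discount $\gamma\le 1/2$ and unrestricted depth, the optimal exponents of $1/\epsilon$ are $2+\Theta(\gamma)$ and $2+\Theta(\gamma^2)$, respectively. The lower bounds hold for every positive discount.

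## CCS CONCEPTS

• **Theory of computation** → **Design and analysis of algorithms**; • **Computing methodologies** → **Machine learning**.

## KEYWORDS

Composition optimization, multilevel Monte Carlo, query lower bounds

## 1 INTRODUCTION

Many learning objectives apply a nonlinear function to an average. Following Wang et al. [22], the manuscript [1] minimizes a penalized loss of the form

$$f(x)=\frac1{n_1}\sum_{i=1}^{n_1}F_i(G(x)),\qquad G(x)=\frac1{n_2}\sum_{j=1}^{n_2}G_j(x).\tag{1}$$

The first obstacle it identifies is that sampling $G$ biases the gradient. It controls that bias inside the convergence proof. We ask how many queries it takes to remove it.

The question becomes unavoidable when each outer term has its own inner average. Averaging the outer terms then reduces their variance and leaves their bias. Repeating this pattern gives a *nested average*,

$$\frac1n\sum_{i_K}\phi_K\Big(\frac1n\sum_{i_{K-1}}\cdots\ \phi_1\Big(\frac1n\sum_{i_0}V_{i_K\cdots i_0}\Big)\cdots\Big).\tag{2}$$

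We call the functions $\phi_k$ *links*. Three tasks illustrate the setting.

- **Risk-averse learning.** Mean-variance objectives have a quadratic outer function, so independent samples give an unbiased gradient. This device fails for semivariance, whose derivative has a kink.
- **Policy evaluation.** A Bellman residual averages over successors of the current state. For a nonquadratic loss, such as the Huber loss, its gradient contains a nested average with $K=1$.
- **Optimal stopping.** The value function nests the links $\phi(u)=\max\{r,\gamma u\}$, one for each decision date.

Multilevel estimators [9, 19] handle such problems with a logarithmic overhead per link. Their theory leaves **two main questions**. **1)** Is the overhead an artifact of the method? **2)** Must it compound with depth? To our knowledge, the lower bounds available for these problems did not exceed the cost of estimating one mean. Table 1 summarizes our answers.

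**Table 1: Orders of the bounds, with $\Lambda=\log(1/\epsilon)$. The first row gives variance at query budget $B$. The other rows give queries, for an unrestricted number of terms.**

| Problem | Earlier upper | Earlier lower | This paper (tight) |
|---|---|---|---|
| Unbiased gradient of (1), $n_2\ge CB$ | $B^{-1}\log^2(n_2/B)$ | $B^{-1}$ | $B^{-1}\log^2(n_2/B)$ |
| Lipschitz links, fixed $K$ | $\epsilon^{-2}\Lambda^{2K}$ | $\epsilon^{-2}$ | $\epsilon^{-2}\Lambda^{2K}$ |
| Stopping links, fixed $K$ | $\epsilon^{-2}\Lambda^{2K}$ | $\epsilon^{-2}$ | $\epsilon^{-2}\Lambda^{K}$ |
| Lipschitz links, any depth, $\gamma\le\frac12$ | polynomial in $1/\epsilon$ | $\epsilon^{-2}$ | $\epsilon^{-2-\Theta(\gamma)}$ |
| Stopping links, any depth, $\gamma\le\frac12$ | polynomial in $1/\epsilon$ | $\epsilon^{-2}$ | $\epsilon^{-2-\Theta(\gamma^2)}$ |

### 1.1 Challenges and Contributions

The lower bounds face two **challenges**.

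- A difficulty placed at one scale yields only $\epsilon^{-2}$. Many scales must be hard at once, although an algorithm may choose where to continue after seeing the data.
- A two-point information bound does not readily pass through a further link. Induction on depth needs a stronger statement.

We meet both with an exact simulation. It answers all queries below a node while rarely consulting the hidden bits that determine the node's expected value. Our **contributions** are as follows.

1. We determine the query-variance trade-off for unbiased gradients of (1) under Assumptions 1–3 (Theorem 1).
2. We determine the complexity of bounded scalar nested averages up to a constant factor per link, for depths up to a constant multiple of $\log(1/\epsilon)$. For stopping links, this halves the power of the logarithm in the multilevel bound (Theorem 2).
3. We show that the overhead becomes polynomial at unrestricted depth, and find the order of its exponent for $\gamma\le1/2$ (Theorem 3).

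## 2 RELATED WORKS

Blanchet and Glynn [5] debias smooth functions of a mean by randomizing over levels. Blanchet et al. [6] apply this to composition gradients under higher-order smoothness. Squared logarithms appear in the bias-reduced methods of Asi et al. [2], and Hu et al. [13] study multilevel gradients for conditional problems.

Repeated nesting is treated by Syed and Wang [21] and Şen et al. [20]. Beck et al. [3] obtain polynomial complexity for discounted Bellman equations. Our estimators for Lipschitz links are standard multilevel constructions, and we do not claim their fixed-depth rates as new. For maxima, the rate $\epsilon^{-2}$ is known when little probability lies near the kink [10, 24]. We make no such assumption. Adaptive inner sampling near a threshold appears in [11, 12].

Wolfowitz's sequential Cramér–Rao inequality [23] underlies the baseline lower bound. Our proofs also use three established ideas: moment matching [8, 17], simulation by nested probability envelopes [18], and charging a noisy query the square of its bias [4]. Lee and Valiant [16] prove adaptive lower bounds for mixtures of coins separated by a gap. Hu et al. [14] prove lower bounds for conditional optimization in a biased-gradient oracle model. Our bounds allow direct access to the data.

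## 3 PRELIMINARIES

For (1), a query returns one value $G_j(x)$, one Jacobian $\nabla G_j(x)$, or one gradient $\nabla F_i(y)$, as in [1].

**Assumption 1 (Lipschitz Gradients).** Each $\nabla F_i$ is $L_F$-Lipschitz.

**Assumption 2 (Bounded Gradients).** $\|\nabla F_i\|\le\Delta_F$ and $\|\nabla G_j\|\le\Delta_G$.

**Assumption 3 (Bounded Inner Variance).** At the point considered, $n_2^{-1}\sum_j\|G_j(x)-G(x)\|^2\le\sigma^2$.

For (2), take a complete $n$-ary tree with leaves at level $0$ and root at level $K+1$. Each leaf has a value $V_v\in[-1,1]$. At any other node, $u_v$ is the average of its children's values. At levels $1,\dots,K$, set $V_v=\phi_v(u_v)$. A query returns a leaf's value or a node's link. The target is $u_{\rm root}$.

**Definition 1.** Let $0<\gamma\le1$. We index two classes of links by $a$.

- *Lipschitz links* ($a=2$) are $\gamma$-Lipschitz maps from $[-1,1]$ to itself.
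- *Stopping links* ($a=1$) are the maps $u\mapsto\max\{r,\gamma u\}$ with $|r|\le1$.

For $0<\epsilon\le1/2$, consider the least worst-case expected number of queries of a randomized algorithm whose root-mean-square error is always at most $\epsilon$. Its supremum over $n$ is $Q_a(K,\gamma,\epsilon)$.

### 3.1 Notations

The letters $c,C$ denote positive absolute constants that may change between occurrences. Matrix norms are spectral, and $\operatorname{clip}$ is projection onto $[-1,1]$.

For a random routine $D$ and $q>0$, the *Poisson average* $\mathrm{PA}(q,D)$ sums a Poisson$(q)$ number of independent outputs and divides by $q$. Its mean is $\mathbb ED$, its variance is $\mathbb E\|D\|^2/q$, and its expected cost is $q$ times that of $D$. All calls use fresh randomness.

## 4 MULTILEVEL COMPOSITIONAL ESTIMATORS

### 4.1 Unbiased Gradient Estimator

Fix an integer $1\le B\le n_2/2$ and put $M=\lceil\log_2(n_2/B)\rceil$. For $0\le\ell<M$, let $\hat G_\ell$ average $2^\ell B$ inner values drawn uniformly with replacement. Let $\hat G_M=G(x)$.

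> **Algorithm 1** Unbiased gradient
>
> 1. Define $D_\ell=\nabla F_i(\hat G_\ell)-\nabla F_i(\hat G_{\ell-1})$, with one uniform index $i$.
> 2. Draw $\hat G_0$, and let $\hat p_0$ average $B$ uniform outer gradients there.
> 3. Set $\hat p=\hat p_0+\sum_{\ell=1}^M\mathrm{PA}(2^{-\ell}/M,D_\ell)$.
> 4. Let $\hat J$ average $B$ uniform Jacobians. Return $\hat g=\hat J^T\hat p$.

### 4.2 Samplers for Nested Averages

Let $W\ge1$. An *$(A,W)$-sampler* for $u\in[-1,1]$ is a family of routines $Z_\ell$, $\ell\ge0$, with

$$|\mathbb EZ_\ell-u|\le2^{-\ell},\qquad \operatorname{Var}Z_\ell\le1,\qquad \mathbb E[\text{cost of }Z_\ell]\le Ae^{\ell/W}.$$

Let $\hat u_\ell$ be the clipped average of $4^\ell$ copies of $Z_\ell$, and put $\hat u_{-1}=0$. Then

$$\mathbb E(\hat u_\ell-u)^2\le2\cdot4^{-\ell},\qquad \mathbb E[\text{cost of }\hat u_\ell]\le A4^\ell e^{\ell/W}.\tag{3}$$

The next two routines estimate $\phi(u)$ with bias at most $2^{-J}$. Both use $M=J+4$ and $\omega_\ell=e^{-(M-\ell)/(2W)}$.

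> **Algorithm 2** Lipschitz link
>
> Return $\phi(0)+\sum_{\ell=0}^M\mathrm{PA}\big(\gamma^2W4^{-\ell}/\omega_\ell,\ \phi(\hat u_\ell)-\phi(\hat u_{\ell-1})\big)$.

For a stopping link, put $u_0=\operatorname{clip}(r/\gamma)$. Then $\phi(u)=\phi(-1)+\gamma(u-u_0)_+$ on $[-1,1]$. We keep a guess of the sign of $u-u_0$ and change it only on strong evidence. A level contributes only when the guess changes.

> **Algorithm 3** Stopping link
>
> Put $H_j=2+\lceil\log(W/\omega_j)\rceil$. Steps 1–3 define the routine $D_\ell$.
>
> 1. Set $s_{-1}=-1$, and perform step 2 for $j=0,\dots,\ell$.
> 2. Start a counter at $2$ and repeatedly draw $\hat u_j$. Add $1$ if $s_{j-1}(\hat u_j-u_0)<-4\cdot2^{-j}$, and subtract $1$ otherwise. On reaching $0$, set $s_j=s_{j-1}$. On reaching $H_j+2$, set $s_j=-s_{j-1}$.
> 3. If $s_\ell=s_{\ell-1}$, set $D_\ell=0$. Otherwise set $D_\ell=s_\ell\,\mathrm{PA}(4^\ell\omega_\ell,\ Z_M-u_0)$.
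>
> Return $\phi(-1)+\gamma\sum_{\ell=0}^M\mathrm{PA}(\gamma^24^{-\ell}/\omega_\ell,\ D_\ell)$.

## 5 THEORETICAL ANALYSIS

All proofs are in the supplementary materials.

### 5.1 Analysis of Unbiased Gradients

We first introduce the hard distribution. Let $\mu_+$ be uniform on $\{\pm\frac57\}$, and let $\mu_-$ be uniform on $\{\pm\frac17,\pm1\}$. Their first three moments agree. Their absolute means differ: that of $\mu_b$ is $(9+b)/14$.

Put $R=30$. Fix integers $m_0\ge0$ and $W\ge1$, and a *window* $I=\{m_0+1,\dots,m_0+W\}$. Given *bits* $b\in\{\pm1\}^I$ and $0<\pi\le1/2$, draw independent *digits* $t_m$ and form a parameter $\theta$:

$$t_m\sim(1-\pi)\delta_0+\pi\mu_{b_m},\qquad \theta=\sum_{m\in I}R^{-m}t_m.\tag{4}$$

We use two choices of $\pi$ and of a function $\varphi$.

- For $a=1$, let $\pi=1/(2W)$ and $\varphi(\theta)=\theta_+$.
- For $a=2$, let $\pi=1/2$ and $\varphi(\theta)=\frac1{14}\sum_mR^{-m}\mathbf 1\{|t_m|=\frac57\}$ on the finitely many possible parameters. Interpolate linearly between them, and extend by constants.

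**Lemma 1.** *In both cases $\varphi$ is well defined, nonnegative and 1-Lipschitz, with $\varphi(0)=0$. Moreover,*

$$\mathbb E[\varphi(\theta)\mid b]=\bar\varphi+\sum_{m\in I}\kappa_mR^{-m}b_m,$$

*where $\bar\varphi$ and $\kappa_m$ do not depend on $b$. The sum $\kappa=\sum_m\kappa_m$ satisfies $\kappa\ge1/72$ and $\kappa^2/\pi\ge cW^a$.*

A *flip of strength $\lambda$* from $\theta$ is a fresh $\pm1$ variable with mean $\lambda\theta$. Its *price* is $\lambda^2$. The next lemma is our main tool.

**Lemma 2 (Simulation).** *There is a simulator for (4) that accesses $b$ by reading individual bits and has the following property. Fix any $b$ and any adaptive procedure requesting flips of strengths in $(0,R^{m_0}]$, with total price $N$. The answers have exactly the correct joint law, and*

$$\mathbb E\sum_{m:\ b_m\text{ is read}}R^{2m}\le C\pi\,\mathbb EN.\tag{5}$$

**Theorem 1.** *(i) Under Assumptions 1–3, Algorithm 1 is unbiased, uses at most $7B$ expected queries, and satisfies*

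$$\mathbb E\|\hat g-\nabla f(x)\|^2\le\frac{\Delta_G^2}{B}\Big(2\Delta_F^2+4L_F^2\sigma^2\lceil\log_2(n_2/B)\rceil^2\Big).$$

*(ii) Let $B\ge1$, $\delta\ge0$ and $\bar n=\min\{n_2,\delta^{-2}\}\ge CB$. There is a convex $F:\mathbb R\to\mathbb R$, with $F'$ 1-Lipschitz and $|F'|\le1$, such that the following holds for $n_1=1$ and $G_j(x)=x+X_j$. Suppose an estimator of $f'(0)$ has bias at most $\delta$ and uses at most $B$ expected inner queries, for every $X\in\{\pm1\}^{n_2}$. Then for some $X$ its variance is at least*

$$cB^{-1}\log^2(\bar n/B).$$

*For the Huber loss $F'=\operatorname{clip}$ and $G_j(x)=x+X_j-1$, the same statement holds with $cB^{-1}\log(\bar n/B)$.*

**Remark 1.** Taking $\delta=0$ shows that cost and variance cannot both stay bounded as $n_2$ grows, even when $F$ is known. The theorem concerns gradient estimation. It is not a lower bound for minimizing (1) with biased estimators.

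### 5.2 Analysis of Nested Averages

**Lemma 3.** *Suppose the children $w$ of a node $v$ have links in class $a$, and each $u_w$ has an $(A,W)$-sampler. Then $u_v$ has an $(A',W)$-sampler with $A'=C(1+\gamma^2W^aA)$.*

For the converse, we make each child's bits flips from its parent's parameter. The left side of (5) is then a price paid to the parent, so Lemma 2 can be iterated.

**Lemma 4.** *Let $K,W,n\ge1$ be integers, and let $0<\eta\le(\gamma e^{-10W})^K$. For each $a$ there are links depending only on the level, a number $\bar u$, and two laws $\mathcal D_\pm$ on $\{0,1\}$-valued leaves such that:*

*(i) under $\mathcal D_\pm$, $\|u_{\rm root}-(\bar u\pm\eta)\|_{L^2}\le(K+1)/\sqrt n$;*

*(ii) any test with error at most $1/4$ under both laws makes at least $\eta^{-2}(c\gamma^2W^a)^K$ expected leaf queries under $\mathcal D_+$.*

**Theorem 2.** *For $a\in\{1,2\}$ and $1\le K\le\frac1{13}\log(1/\epsilon)$,*

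$$\frac1{\epsilon^2}\Big(\frac{c\log(1/\epsilon)}K\Big)^{aK}\le Q_a(K,1,\epsilon)\le\frac1{\epsilon^2}\Big(\frac{C\log(1/\epsilon)}K\Big)^{aK}.$$

**Theorem 3.** *Let $a\in\{1,2\}$ and $0<\gamma\le1$. For all $\epsilon$ sufficiently small in terms of $\gamma$,*

$$\sup_KQ_a(K,\gamma,\epsilon)\ge c\,\epsilon^{-2-c\gamma^{2/a}}.$$

*If $\gamma\le1/2$, then for all $\epsilon\le1/2$,*

$$\sup_KQ_a(K,\gamma,\epsilon)\le C\,\epsilon^{-2-C\gamma^{2/a}}.$$

**Remark 2.** The lower bounds hold as soon as $n\ge(K+1)^2\epsilon^{-2}$, even if all links are known and any leaf can be queried directly. The upper bounds use only random children, so they also hold for nested expectations.

## 6 APPLICATIONS

### 6.1 Conditional Residual Minimization

The simplest objective with the structure of a Bellman residual is

$$f(x)=\frac1n\sum_{i=1}^nF\Big(x+\frac1n\sum_{j=1}^nV_{ij}\Big),\qquad x\in\mathbb R,\quad |V_{ij}|\le1.$$

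**Corollary 1.** *Let $F$ be known, 1-smooth and $\frac13$-strongly convex, with $|F'(0)|\le1$. For $\epsilon\le c$ and $n\ge\epsilon^{-2}$, the worst-case expected query complexity of finding $\hat x$ with $\mathbb Ef'(\hat x)^2\le\epsilon^2$ is $\Theta(\epsilon^{-2}\log^2(1/\epsilon))$.*

If $V_{ij}$ does not depend on $i$, as in (1), one sample mean of size $O(\epsilon^{-2})$ suffices. Conditional composition is therefore strictly harder, already in dimension one.

### 6.2 Planning in Reinforcement Learning

**Corollary 2.** *Fix $\gamma\in(0,1)$ and take $\epsilon$ sufficiently small. Suppose an algorithm estimates the optimal value of a given state to root-mean-square error $\epsilon$ in every finite two-action Markov decision process with discount $\gamma$ and rewards in $[0,1]$. On some such process it makes at least $c(\gamma/\epsilon)^{2+c\gamma^2}$ expected simulator calls. That process is an optimal stopping problem.*

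The state space grows as $\epsilon$ decreases. For comparison, rollouts of geometric length evaluate a fixed policy with $O_\gamma(\epsilon^{-2})$ calls. The two-action lower bound of Kearns et al. [15] has exponent $1/\log_2(1/\gamma)$. It relies on branching over actions, and exceeds $2$ only when $\gamma>2^{-1/2}$.

## 7 CONCLUSIONS

The logarithms in multilevel debiasing are necessary. A Lipschitz link costs two, and a stopping link costs one. They compound with depth until they change the exponent of $1/\epsilon$. We determine the excess exponent only up to absolute constants, and only for $\gamma\le1/2$. Its behavior as $\gamma\to1$ is not settled here.

## A SUPPLEMENTARY MATERIALS

We begin with a simulation of one digit. We use Burkholder's inequality [7]: a martingale with $S_0=0$ satisfies $\mathbb E\sup_i|S_i|^4\le C\,\mathbb E\big(\sum_i(S_i-S_{i-1})^2\big)^2$.

**Lemma 5.** *Let $t\sim\mu_b$. A procedure adaptively requests flips from $t$ of strengths $h_i\in(0,1]$. It may also request $t$ itself, which counts as $h_i=1$. Put $\Sigma=\sum_ih_i^2$. There is a simulator that gives exactly the correct answers in law, for either $b$, and satisfies*

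$$\Pr(b\text{ is read})\le C\,\mathbb E_0\min\{1,\Sigma\}^2.$$

*Here $\mathbb E_0$ refers to running the procedure with $t=0$.*

*Proof.* Condition on the procedure's private randomness. For a history of answers $X_1,\dots,X_\tau$, define

$$S_\tau=\sum_{i\le\tau}h_iX_i,\qquad \Sigma_\tau=\sum_{i\le\tau}h_i^2,\qquad \rho_\tau=\max_{i<\tau}|S_i|+2\sqrt{\Sigma_\tau}.$$

The sequence $\rho_\tau$ is nondecreasing, is known before answer $\tau$, and dominates $|S_\tau|+\sqrt{\Sigma_\tau}$. Put

$$P_\tau(z)=\prod_{i\le\tau}(1+h_iX_iz),\qquad L^b_\tau=\int P_\tau\,d\mu_b,\qquad \bar L_\tau=\tfrac12(L^+_\tau+L^-_\tau).$$

The correct probability of the history is $2^{-\tau}L^b_\tau$.

*The two likelihoods are close.* For complex $w$ we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. Hence $|P_\tau(z)|\le e$ on the circle $|z|=1/\rho_\tau$. By Cauchy's estimate, the coefficient of $z^j$ is at most $e\rho_\tau^j$ in absolute value.

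Suppose $\rho_\tau\le1/8$. Summing the coefficients gives $\bar L_\tau\in[\frac12,\frac32]$. Since the first three moments agree, it also gives $|L^+_\tau-L^-_\tau|\le4\rho_\tau^4$. Set $\beta_0=0$ and $\beta_\tau=\min\{1,(8\rho_\tau)^4\}$. For every history and both $b$, we obtain

$$(1-\beta_\tau)\bar L_\tau\le L^b_\tau.\tag{6}$$

*The simulator.* If $b$ is unread at request $\tau$, leave it unread with probability $(1-\beta_\tau)/(1-\beta_{\tau-1})$. In that case, give answer $X_\tau$ with probability $\bar L_\tau/(2\bar L_{\tau-1})$.

Otherwise read $b$. At this and all later requests, choose the answer with probability proportional to $L^b_\tau-(1-\beta_\tau)\bar L_\tau$, which is nonnegative by (6).

By induction, the probabilities of a history with $b$ unread and with $b$ read are, respectively,

$$2^{-\tau}(1-\beta_\tau)\bar L_\tau\qquad\text{and}\qquad 2^{-\tau}\big(L^b_\tau-(1-\beta_\tau)\bar L_\tau\big).$$

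The first formula is immediate. For the second, the mass in the read state just before answer $\tau$ is $2^{-\tau+1}(L^b_{\tau-1}-(1-\beta_\tau)\bar L_{\tau-1})$. This equals the sum of the second formula over the two answers. The two formulas add to the correct probability.

A request for $t$ has $\beta_\tau=1$ and forces a read. Answer it from the posterior of $t$ given $b$ and the history, and use that $t$ afterwards.

*The read probability.* An increment $\beta_\tau-\beta_{\tau-1}$ vanishes unless $\beta_{\tau-1}<1$, in which case $\bar L_{\tau-1}\le3/2$. Thus

$$\Pr(\text{read})=\mathbb E_0\sum_\tau\bar L_{\tau-1}(\beta_\tau-\beta_{\tau-1})\le\tfrac32\,\mathbb E_0\sup_\tau\beta_\tau.$$

Stop just before the first request that would make $\Sigma_\tau\ge1$. Call the stopped quantities $S'$ and $\Sigma'\le\min\{1,\Sigma\}$. Then

$$\sup_\tau\beta_\tau\le\mathbf 1\{\Sigma\ge1\}+C\big(\sup_\tau|S'_\tau|^4+\Sigma'^2\big).$$

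When $t=0$, $S'$ is a martingale with quadratic variation $\Sigma'$. Burkholder's inequality finishes the proof. □

### A.1 Theoretical Analysis of Unbiased Gradients

**Proof of Lemma 1.** Let $a=2$. If two digit strings first differ at $m$, their parameters differ by at least $R^{-m}(\frac17-\frac2{29})=\frac{15}{203}R^{-m}$. Their values of $\varphi$ differ by at most $\frac1{14}\cdot\frac{30}{29}R^{-m}$, which is the same number. So $\varphi$ is well defined and 1-Lipschitz. Also $\Pr(|t_m|=\frac57\mid b)=(1+b_m)/4$. Hence $\kappa_m=1/56$ and $\kappa=W/56$.

Let $a=1$. The first nonzero digit determines the sign of $\theta$, because $\frac17>\frac1{29}$. The later digits are independent and centered. By symmetry,

$$\mathbb E[\theta_+\mid b]=\tfrac12\mathbb E[|\theta|\mid b]=\sum_{m\in I}\pi(1-\pi)^{m-m_0-1}R^{-m}\,\frac{9+b_m}{28}.$$

Therefore $\kappa=(1-(1-\pi)^W)/28\ge(1-e^{-1/2})/28\ge1/72$. The bound on $\kappa^2/\pi$ follows in both cases. □

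**Proof of Lemma 2.** Let $N_\tau$ be the total price through request $\tau$, and let $\lambda$ be that request's strength. Put $\alpha_m=(N_\tau/R^{2m})^{1/8}$. Call digit $m$ *coarse* if $\alpha_m>1/4$, and *fine* otherwise. The $\alpha_m$ of the fine digits sum to at most $\frac14(1-R^{-1/4})^{-1}<\frac12$.

First request the values of all coarse digits that are not yet known. Then answer by the following mixture.

- With probability $\alpha_m$, for each fine $m$, return a flip from $t_m$ of strength $\lambda R^{-m}/\alpha_m$. This strength is at most $\alpha_m^3\le1$.
- With the remaining probability $\alpha\ge1/2$, return a sign with mean $\alpha^{-1}\lambda\sum_{m\text{ coarse}}R^{-m}t_m$. This mean has absolute value at most $2/29$.

Given the digits and the past, the answer has mean $\lambda\theta$, as required.

Let $\Sigma^{(m)}$ be the quantity of Lemma 5 for digit $m$. If the digit remains fine, then

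$$\Sigma^{(m)}\le R^{-3m/2}\sum_\tau\frac{N_\tau-N_{\tau-1}}{N_\tau^{1/4}}\le\frac43\Big(\frac N{R^{2m}}\Big)^{3/4}.$$

If it becomes coarse, then $N>4^{-8}R^{2m}$. In either case,

$$\min\{1,\Sigma^{(m)}\}^2\le Cg_m(N),\qquad g_m(N):=\min\{1,N/R^{2m}\}^{3/2}.$$

The simulator decides privately which digits are zero, which does not involve $b$. It handles each nonzero digit by an independent copy of Lemma 5. For digit $m$, regard everything else as the procedure in that lemma. Then

$$\Pr(b_m\text{ is read})\le C\pi\,\mathbb E[g_m(N)\mid t_m=0]\le2C\pi\,\mathbb Eg_m(N),$$

because $\Pr(t_m=0)\ge1/2$. Splitting the sum at $R^{2m}=N$ gives two geometric series, so $\sum_mR^{2m}g_m(N)\le CN$. This proves (5). □

**Proof of Theorem 1.** (i) The expectations telescope, so $\mathbb E\hat p=p:=n_1^{-1}\sum_i\nabla F_i(G(x))$. We have

$$\operatorname{Var}\hat p_0\le\frac{\Delta_F^2+L_F^2\sigma^2}{B},\qquad \mathbb E\|D_\ell\|^2\le\frac{3L_F^2\sigma^2}{2^\ell B}.$$

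Thus $\operatorname{Var}\hat p\le(\Delta_F^2+4M^2L_F^2\sigma^2)/B$. Now write

$$\hat g-\nabla f(x)=\hat J^T(\hat p-p)+(\hat J-\nabla G(x))^Tp.$$

The two terms are centered and uncorrelated. Their second moments are at most $\Delta_G^2\operatorname{Var}\hat p$ and $\Delta_G^2\Delta_F^2/B$. The expected cost is at most $3B+\sum_\ell(2^{-\ell}/M)(\frac32 2^\ell B+2)\le7B$.

(ii) Take $m_0=\lceil\log_R\sqrt B\rceil$. Let $W$ be the largest integer with $R^{m_0+W}\le10^{-3}\sqrt{\bar n}$. For large $\bar n/B$, we have $W\ge c\log(\bar n/B)$.

For the first claim, use $a=2$ and $F'=(\varphi+\operatorname{clip})/2$. This function is nondecreasing, 1-Lipschitz and bounded by $1$. For the Huber claim, use $a=1$. Let $\bar X$ be the mean of the $X_j$. Then $f'(0)=g(\bar X)$, where $g(u)=(\varphi(u)+u)/2$ or $g(u)=\varphi(u)-1$, respectively.

Draw independent uniform bits, then $\theta$ from (4), and then the $X_j$ as unit-strength flips. Let $Y$ be the estimator and $v$ its largest variance over $X$, which we may assume finite. Run it against Lemma 2, storing previously queried $X_j$, and put

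$$U=\sum_{m\text{ read}}R^mb_m.$$

Each newly read bit is uniform given the past. Hence $\mathbb EU=0$, and (5) gives $\mathbb EU^2\le C\pi B$.

Unread bits remain uniform given the output, so $\mathbb E[YU]=\sum_mR^m\mathbb E[Yb_m]$. Moreover,

$$\big|\mathbb E[Y\mid b]-\mathbb E[g(\theta)\mid b]\big|\le\delta+n_2^{-1/2}\le2\bar n^{-1/2}.$$

Since $\mathbb E[\theta\mid b]=0$, Lemma 1 yields

$$\mathbb E[YU]\ge\frac\kappa2-2\bar n^{-1/2}\sum_{m\in I}R^m\ge\frac\kappa4.$$

On the other hand, $\mathbb E\bar X^2\le n_2^{-1}+R^{-2m_0}\le2/B$, so

$$\mathbb E(Y-g(0))^2\le v+2\delta^2+2\mathbb E\bar X^2\le v+6/B.$$

Cauchy–Schwarz gives $vB+6\ge c\kappa^2/\pi\ge cW^a$. For large $\bar n/B$, the constant $6$ is absorbed. □

### A.2 Theoretical Analysis of Nested Averages

**Proof of Lemma 3.** We show that Algorithms 2 and 3 have bias at most $2^{-J}$, variance at most $C$, and expected cost at most $C\gamma^2W^aAe^{J/W}$. This suffices. Applied to a uniform child, either routine estimates $u_v$ with the same bias bound and bounded variance, at one extra query. Averaging a constant number of copies reduces the variance to $1$.

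We use $\sum_{\ell=0}^M\omega_\ell\le3W$ and $e^{\ell/W}=e^{M/W}\omega_\ell^2$.

*Lipschitz links.* The mean telescopes to $\mathbb E\phi(\hat u_M)$, so (3) bounds the bias. Each level difference has second moment at most $C\gamma^24^{-\ell}$. The variance is therefore at most $C\sum_\ell\omega_\ell/W\le C$. The cost is at most $2\gamma^2WAe^{M/W}\sum_\ell\omega_\ell$, as required.

*Stopping links: one test.* Put $y=u-u_0$ and $z_j=2^jy$. The counter at stage $j$ is a random walk. Let $p$ be its probability of an upward step. We use (3), Chebyshev's inequality and the gambler's ruin formula.

If $s_{j-1}z_j\ge-1$, then $p\le2/(4+s_{j-1}z_j)^2\le2/9$. The walk takes at most $4$ steps in expectation, and

$$\Pr(\text{change})\le\Big(\frac p{1-p}\Big)^{H_j}\le\frac{9\omega_j}{W}(1+|z_j|)^{-4}.$$

If $s_{j-1}z_j\le-8$, then $1-p\le8/z_j^2$. The sign is kept with probability at most $((1-p)/p)^2\le Cz_j^{-4}$.

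For any $p$, the expected duration is at most $(H_j+2)^2$. Indeed, measure distance from the barrier that the drift points away from. Its square minus elapsed time is a submartingale.

*Stopping links: the chain of tests.* Whatever $s_{j-1}$ is, these bounds give $\Pr(s_jy<0)\le Cz_j^{-4}$ when $|z_j|\ge8$. Put $\xi_j=z_j^{-4}$ if $|z_j|>1$, and $\xi_j=0$ otherwise. Since $|z_0|\le2$ and $z_j=2z_{j-1}$,

$$\Pr(s_{j-1}z_j<-1)\le C\xi_j,\qquad \sum_j\xi_j(1+z_j^2)\le C.$$

Let $p_j=\Pr(s_j\ne s_{j-1})$, and let $d_j$ be the expected duration of stage $j$. Then

$$p_j\le\frac{9\omega_j}{W}(1+|z_j|)^{-4}+C\xi_j,\qquad d_j\le4+CH_j^2\xi_j.$$

Because $\omega_jH_j^2\le CW$, we obtain

$$\sum_{j=0}^Mp_j(1+z_j^2)\le C,\qquad \sum_{j=0}^M\omega_jd_j\le CW.\tag{7}$$

*Stopping links: bias, variance and cost.* We have $\mathbb ED_\ell=\frac12\mathbb E(s_\ell-s_{\ell-1})(\mathbb EZ_M-u_0)$. The output therefore has mean

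$$\phi(-1)+\gamma\Pr(s_M=1)(\mathbb EZ_M-u_0).$$

The explicit bounds for one test give $|z_M|\Pr(s_My<0)\le8$. So the bias is at most $9\cdot2^{-M}\le2^{-J}$.

Put $q_\ell=\gamma^24^{-\ell}/\omega_\ell$. Since $\mathbb E(Z_M-u_0)^2\le10$,

$$\mathbb ED_\ell^2\le Cp_\ell4^{-\ell}(1+z_\ell^2)/\omega_\ell.$$

By (7), the variance $\gamma^2\sum_\ell\mathbb ED_\ell^2/q_\ell$ is bounded.

The calls to $Z_M$ in step 3 cost at most $\gamma^2Ae^{M/W}\sum_\ell p_\ell$. By Wald's identity and $\sum_{\ell\ge j}q_\ell\le\frac43q_j$, the tests cost at most

$$\frac43\sum_jq_jd_jA4^je^{j/W}=\frac43\gamma^2Ae^{M/W}\sum_j\omega_jd_j.$$

Applying (7) completes the proof. □

**Proof of Lemma 4.** *Construction.* Level $k\le K$ uses the window $I_k=\{(k-1)W+1,\dots,kW\}$. Let $\varphi_k$ and $\bar\varphi_k$ be given by Lemma 1. The number $\kappa$ is the same for all these windows. Starting from $\bar u_1=\Gamma_1=1/2$, define

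$$\phi_k(u)=\gamma\bar u_k+\gamma\Gamma_k\,\varphi_k\Big(\frac{u-\bar u_k}{\Gamma_k}\Big),$$

$$\bar u_{k+1}=\gamma\bar u_k+\gamma\Gamma_k\bar\varphi_k,\qquad \Gamma_{k+1}=\gamma\kappa\Gamma_k.$$

Under $\mathcal D_\pm$, the root has parameter $\theta_{\rm root}=\pm\eta/\Gamma_{K+1}$. The hypothesis on $\eta$ and $\kappa\ge1/72$ give $R^{KW}|\theta_{\rm root}|\le1/2$.

Generate the tree downward, using independent randomness for different children. A level-$k$ node obtains each bit $b_m$, $m\in I_k$, as a flip of strength $R^m$ from its parent's parameter. It then draws its own parameter by (4). These flips are valid, since a parent other than the root has $|\theta|\le R^{-kW}/29$. A leaf takes a unit-strength flip $X$ from its parent and has value $(1+X)/2$.

*Values.* Define the ideal mean $u_v^*$ as the expected ideal value of a child, given $\theta_v$. The ideal value is $\phi_k(u_v^*)$ at level $k$, and the actual value at a leaf. Since a child's bits have means $R^m\theta_v$, Lemma 1 gives by induction

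$$u_v^*=\bar u_k+\Gamma_k\theta_v\qquad\text{at level }k.$$

The same induction shows that ideal means lie in $[0,1]$ and that the links are admissible. For $a=1$, we have $\phi_k(u)=\max\{\gamma\bar u_k,\gamma u\}$. For $a=2$, we have $0\le\varphi_k\le\theta_{\max}$, the largest possible parameter at that level. Since $\bar u_k$ and $\bar u_k+\Gamma_k\theta_{\max}$ are ideal means, $\phi_k$ takes values in $[0,1]$.

Replacing an expectation by an average of $n$ children adds at most $n^{-1/2}$ to the $L^2$ error. Links do not increase that error. This proves (i) with $\bar u=\bar u_{K+1}$.

*Testing.* Suppose a test makes $Q$ expected leaf queries under $\mathcal D_+$. After storing repeated queries, it is a procedure that requests flips from level-1 parameters, at expected total price at most $Q$.

Consider any procedure requesting flips from level-$k$ parameters, with strengths at most $R^{(k-1)W}$. Condition on all level-$k$ bits. The parameters are then independent. Replace each by the simulator of Lemma 2, treating the other nodes as part of the procedure. The output law is unchanged.

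Each bit that is read is a fresh flip from a level-$(k+1)$ parameter, of strength $R^m\le R^{kW}$ and price $R^{2m}$. Summing (5) over the nodes shows that the new procedure's expected price is at most $C\pi$ times the old one.

After $K$ steps we have a test that only requests flips from $\theta_{\rm root}$. Its expected price under $\mathcal D_+$ is at most $(C\pi)^KQ$. The simulators do not use the sign of $\theta_{\rm root}$.

For $0\le x\le1/2$, the relative entropy between signs with means $x$ and $-x$ is $x\log\frac{1+x}{1-x}\le3x^2$. A test with both errors at most $1/4$ requires relative entropy at least $\frac12\log3$. The chain rule therefore gives

$$\tfrac12\log3\le3\,\theta_{\rm root}^2(C\pi)^KQ.$$

Substituting $\Gamma_{K+1}=(\gamma\kappa)^K/2$ and $\kappa^2/\pi\ge cW^a$ proves (ii). □

**Proof of Theorems 2 and 3.** A uniform leaf gives a $(1,W)$-sampler at level 1. Iterate Lemma 3, and return $\hat u_J$ at the root with $J=\lceil\log_2(2/\epsilon)\rceil$. For every real $W\ge1$, this gives

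$$Q_a(K,\gamma,\epsilon)\le C\epsilon^{-2-2/W}\sum_{k=0}^K(C\gamma^2W^a)^k.\tag{8}$$

For the converse, apply Lemma 4 with $\eta=8\epsilon$ and $n\ge(K+1)^2\epsilon^{-2}$. An admissible estimator is within $2\epsilon$ of $\bar u\pm8\epsilon$ in $L^2$. Comparing it with $\bar u$ gives a test with error at most $1/16$. Hence, for integer $W\ge1$,

$$Q_a(K,\gamma,\epsilon)\ge\epsilon^{-2}(c\gamma^2W^a)^K\qquad\text{if }\ \epsilon\le(\gamma e^{-13W})^K.\tag{9}$$

For Theorem 2, take $W=\log(1/\epsilon)/K$ in (8) and $W=\lfloor\log(1/\epsilon)/(13K)\rfloor$ in (9).

For the lower bound of Theorem 3, take the least integer $W$ with $c\gamma^2W^a\ge e$ in (9). Then $W\le C\gamma^{-2/a}$. Choose

$$K=\Big\lfloor\frac{\log(1/\epsilon)}{13W+\log(1/\gamma)}\Big\rfloor\ge c\gamma^{2/a}\log(1/\epsilon)-1.$$

This is positive for small $\epsilon$, and (9) gives the claim.

For the upper bound, first let $\gamma$ be below a small absolute constant $\gamma_0$. Choose $W\ge1$ so that the ratio in (8) equals $1/2$. The sum is at most $2$, and $1/W\le C\gamma^{2/a}$.

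For $\gamma_0\le\gamma\le1/2$, put $K_0=\lceil\log_2(1/\epsilon)\rceil$. If $K>K_0$, replace each node at distance $K_0+1$ from the root by a leaf with value $\phi_v(0)$. The target changes by at most $\epsilon/2$. Apply (8) with accuracy $\epsilon/2$ and $W=1$. The cost is at most $C\epsilon^{-C}$, which has the required form because $\gamma\ge\gamma_0$. □

### A.3 Proofs for the Applications

**Proof of Corollary 1.** Apply Lemma 4 with $K=\gamma=1$, $a=2$, $\eta=24\epsilon$ and $W=\lfloor\frac1{10}\log(1/\eta)\rfloor$. Set

$$F'(u)=\tfrac13\big(\phi_1(u)-\bar u+2u-1\big).$$

This loss satisfies the hypotheses. The grand mean of $2V_{ij}-1$ is centered and has $L^2$ norm at most $n^{-1/2}$. Thus $\|f'(0)\mp8\epsilon\|_{L^2}\le\epsilon$ under $\mathcal D_\pm$.

With probability at least $7/8$, both $\pm f'(0)>4\epsilon$ and $|f'(\hat x)|<4\epsilon$ hold. Since $f'$ is increasing, the sign of $\hat x$ then identifies the law. Lemma 4(ii) gives the lower bound.

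Conversely, the minimizer $x^*$ lies in $[-6,6]$. For $x$ in this interval, $u\mapsto F'(x+u)/8$ is a Lipschitz link. Lemma 3 with $W=\log(1/\epsilon)$ gives gradient estimates with bias at most $\epsilon$, bounded second moment, and expected cost $O(\log^2(1/\epsilon))$.

Run projected gradient descent with steps $h_t=6/(t+1)$, $t\ge1$. Then $e_t=\mathbb E(x_t-x^*)^2$ satisfies

$$e_{t+1}\le(1-h_t/3)e_t+3h_t\epsilon^2+Ch_t^2.$$

Induction gives $e_t\le9\epsilon^2+C/t$. Take $t=\lceil\epsilon^{-2}\rceil$, use $|f'(x)|\le|x-x^*|$, and rescale $\epsilon$ by a constant. □

**Proof of Corollary 2.** Use the stopping instances from the proof of Theorem 3, with the nodes as states. Stopping pays $\gamma\bar u_k$ at level $k$, the leaf's value at a leaf, and $0$ at the root. Continuing pays $0$ and moves to a uniform child. Stopping anywhere, or continuing from a leaf, leads to an absorbing state with no reward.

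The optimal value at the root is $\gamma u_{\rm root}$. Each simulator call can be answered with at most one leaf query. The lower bound of Theorem 3, at accuracy $\epsilon/\gamma$, gives the result. □
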